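# Thompson Samples Suffice for Federated Bayesian Optimization at the Pooled-Data Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

*Federated Thompson sampling* (FTS) lets agents collaborate on black-box optimization by exchanging posterior samples in place of their data. Its analysis shows that collaboration does little harm, but not that it helps. We prove that these samples carry enough information to recover the benefit of pooling the data. In *social Thompson sampling* (STS), each agent announces only the maximizer of one posterior sample per iteration, and conditions on the announcements of the others. For every kernel, every joint prior over the objective functions that meets a mild scale condition, and every group of $N$ agents, the average Bayesian regret of the group is

$$\tilde{\mathcal O}\big(\sqrt{\Gamma HT/N}+\Gamma\big).$$

Here $\Gamma$ is of the order of the maximum information gain, and $H$ is one plus the joint entropy of the group's maximizers. Agents with a common maximizer thus gain a factor $\sqrt N$, and no agent ever does worse than the single-agent rate. Up to logarithms, the leading term cannot be improved in general even by sharing all observations. We obtain the same leading term for agents with a common maximizer on any connected network. In contrast, the regret of FTS can be $\Omega(\sqrt T)$ however many identical agents assist it.

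## 1 Introduction

In *federated Bayesian optimization* (FBO), introduced by Dai, Low and Jaillet [6], several agents optimize related black-box functions and wish to help one another without disclosing their input-output pairs. The proposal of [6] is that an agent should send a single draw from its posterior. The recipient occasionally queries the maximizer of that draw, and otherwise runs *Thompson sampling* (TS) on its own data. This works well in experiments. However, the regret bound of [6] does not improve with the number of agents. A recent method that exchanges distributions of maximizers is likewise guaranteed only to preserve the single-agent rate [21]. How much of the value of the other agents' data can be obtained from their Thompson samples?

There are three reasons to doubt that much of it can. The first is that a sample is a very weak message. It has no error bar, and it does not say where its sender has looked. If private evidence shifts the probability that a point is optimal by $\varepsilon$, the evidence carries about $\varepsilon^2$ nats about the optimum, whereas a sample drawn from the shifted belief carries about $\varepsilon^4$.

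The second is feedback. Once agents listen to each other, their messages mostly repeat what they have heard. For Bayesian agents who announce their best guess, this makes a large group lose almost all of its private information [13].

The third is heterogeneity. The agents have different objective functions, and they need not know who resembles whom.

We show that none of these prevents Thompson samples from delivering the pooled-data regret rate. The recipient needs to treat a message as *evidence* and update on it by Bayes' rule. We call the resulting algorithm *social Thompson sampling* (STS). It has no tuning parameters and no code for transmitting statistics. Our results are as follows.

- When messages are broadcast, every group of agents attains the information-theoretic regret bound of centralized TS, up to logarithms and an additive $\tilde{\mathcal O}(\Gamma)$ per agent (Theorem 1).
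- When agents with a common maximizer hear only their neighbors, the leading term is the same on every connected network (Theorem 2).
- The way FTS uses its messages cannot give such a guarantee (Proposition 1).
- With Gaussian priors and whole samples as messages, STS can be run exactly in polynomial time (Proposition 2).

## 2 Background

**Bayesian Optimization and Thompson Sampling.** As in [6], the domain $\mathcal X$ is finite, and we write $K=|\mathcal X|\ge2$. The kernel is $k(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^M$ and $\|\phi(x)\|\le1$. This covers random Fourier features, and also every exact kernel with $k(x,x)\le 1$, since $M$ may be as large as $K$. The maximum information gain is

$$\gamma_m\triangleq\max_{x_1,\dots,x_m}\tfrac12\log\det\Big(I+\sum_{i\le m}\phi(x_i)\phi(x_i)^\top\Big).$$

It is always $\mathcal O(M\log m)$, and it is $\mathcal O((\log m)^{D+1})$ for the squared exponential (SE) kernel on a bounded subset of $\mathbb R^D$ [19]. TS queries the maximizer of a posterior sample. Ties are broken by a fixed rule throughout.

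**Problem Setting.** There are finitely many agents. Agent $\mathcal A_n$ has the objective function $f_n(x)=\phi(x)^\top\theta_n$, with maximizer $x_n^*$. The collection $\theta=(\theta_n)_n$ is drawn from an arbitrary joint prior. In iteration $t$, the agent queries $x_{n,t}$ and privately observes $y_{n,t}=f_n(x_{n,t})+\epsilon_{n,t}$. The noise variables are centered, mutually independent and independent of $\theta$. The prior, the noise laws and the agents' rules are commonly known. For $T\geq2$, the Bayesian regret of $\mathcal A_n$ is

$$R_{n,T}\triangleq\sum_{t\le T}r_{n,t},\qquad r_{n,t}\triangleq\mathbb E[f_n(x_n^*)-f_n(x_{n,t})].$$

Our results concern an arbitrary fixed *group* of agents, which we label $\mathcal A_1,\dots,\mathcal A_N$. Let $B,S>0$ be such that, for all members and all $t\le T$,

$$\mathbb E\|\theta_n\|^2\le B^2,\qquad \mathbb E\big(\|f_n\|_\infty+|\epsilon_{n,t}|-S\big)_+^2\le \frac{S^2}{NT}.\tag{1}$$

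With $\mathbb H$ denoting Shannon entropy, define

$$m\triangleq\lceil NT\max(1,B^2/S^2)\rceil,\quad \Gamma\triangleq1+3\gamma_m,\quad H\triangleq1+\mathbb H(x_1^*,\dots,x_N^*),\quad L\triangleq\log(3KT^2).$$

For $\mathcal N(0,\sigma^2)$ noise, (1) covers both standard models.

- For any prior on the RKHS ball of radius $B$, take $S=B+2\sigma\sqrt{\log(eNT)}$. Then $m=NT$.
- For Gaussian process marginals $\theta_n\sim\mathcal N(0,I)$, take $B^2=M$ and $S$ of order $(1+\sigma)\sqrt{\log(KNT)}$. Then $m\le MNT$.

We write $\lesssim$ for an inequality up to a universal constant. The notation $\tilde{\mathcal O}$ hides $S$ and logarithmic factors.

## 3 Federated Bayesian Optimization by Conditioning

### 3.1 Social Thompson Sampling (STS)

In each iteration the agents speak in a fixed order, and then evaluate their functions in parallel. Members of the group are labeled in speaking order. Let $\mathcal P_{n,t}$ be the $\sigma$-field of all messages sent before the turn of $\mathcal A_n$ in iteration $t$. Let $\mathcal F_{n,t}$ be generated by $\mathcal P_{n,t}$ and that agent's own earlier input-output pairs.

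> **Algorithm 1: STS, turn of agent $\mathcal A_n$ in iteration $t$**
>
> 1. Draw $\omega_{n,t}$ and $\omega'_{n,t}$ independently from the law of $\theta_n$ given $\mathcal F_{n,t}$.
> 2. Announce $a_{n,t}=\arg\max_x\phi(x)^\top\omega_{n,t}$.
> 3. Query $x_{n,t}=\arg\max_x\phi(x)^\top\omega'_{n,t}$, and keep $(x_{n,t},y_{n,t})$ private.

The conditional law in line 1 involves only the rules of earlier turns, so the algorithm is well defined by recursion. A message has $\lceil\log_2K\rceil$ bits.

Our theorems also hold under either or both of two variations:

- **(V1)** The agent announces the whole vector $\omega_{n,t}$, as in FTS.
- **(V2)** The agent sets $x_{n,t}=a_{n,t}$.

Under (V2) alone, STS describes ordinary Thompson samplers who see each other's queries and never each other's outcomes.

In the *network version* of STS, the agents are vertices of an undirected graph and speak simultaneously. Then $\mathcal F_{n,t}$ is generated by the earlier data and messages of $\mathcal A_n$ and the earlier messages of its neighbors.

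### 3.2 Comparison with FTS

FTS never lets a message enter its posterior. With probability at least some $p_{\min}>0$ in each iteration, it samples from its own Gaussian posterior, with the standard deviation inflated by $\beta_t=B+\sigma\sqrt{2(\gamma_{t-1}+1+\log(4/\delta))}$. This already rules out a speed-up.

**Proposition 1.** *Let $\mathcal X$ consist of two points with unit prior variances and correlation $\rho<1$. Let $B=1$ and let the noise be $\mathcal N(0,1)$. For each $T$ there is a prior on the unit ball, under which all agents have the same objective function, such that FTS has regret at least $0.02(1-\delta)p_{\min}\sqrt{2(1-\rho)T}$. This holds for any number of agents and any messages.*

On the same instance, Theorem 1 gives STS the regret $\tilde{\mathcal O}(\sqrt{T/N}+1)$. Conditioning on messages can be computationally expensive in general, but with the Gaussian model and messages of FTS it reduces to linear algebra.

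**Proposition 2.** *Suppose that $\theta$ is jointly Gaussian with nonsingular marginals $\theta_n$, that the noise is $\mathcal N(0,\sigma^2)$, and that all agents run STS with broadcast, (V1) and (V2). Then each posterior in line 1 is Gaussian, and it can be computed in a number of arithmetic operations polynomial in $M$, $K$, $T$ and the number of agents.*

Both propositions are proved in Appendix A.

## 4 Theoretical Results

Our main result is proved in Appendix C.

**Theorem 1.** *Suppose that a group of $N$ agents satisfying (1) runs STS with broadcast, while the remaining agents follow arbitrary known rules. Then*

$$\frac1N\sum_{n=1}^NR_{n,T}\;\lesssim\;S\log T\,\Big(\sqrt{\frac{\Gamma HT}{N}}+\Gamma L^3\Big).$$

For comparison, consider one learner who holds all the data and runs TS for each agent in turn. With $M$ features and bounded observations, the argument of Russo and Van Roy [17] bounds its regret per agent by $\mathcal O(\sqrt{MHT/N})$. Theorem 1 recovers this term, up to logarithms, without any observation being transmitted.

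The algorithm does not refer to the group, so the theorem holds for all groups at once. Taking $N=1$ shows that each individual has regret $\tilde{\mathcal O}(\sqrt{\Gamma T}+\Gamma)$, however different the others are. Thus the robustness sought in [6] holds together with the speed-up.

The proof has three steps.

1. A Thompson sample and the true maximizer are conditionally independent draws from the same distribution. So whenever an agent's belief differs from the public belief, its announcement is correlated with the truth and lowers the public entropy. Only $H$ nats are available, so private and public beliefs are usually close.
2. The regret of TS is, up to a small bias, the correlation between its next query and the errors in *its own* past observations. By the first step, that query can be replaced with a draw from the public belief.
3. The errors of different agents form one martingale. A single draw of entropy $H$ can correlate with their sum only on the scale $\sqrt{NH}$, which is $\sqrt{H/N}$ per agent.

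The main difficulty is to do this without any polynomial dependence on $K$. Closeness of beliefs is then available only against low-dimensional families of test functions that are publicly known. We place the estimation errors in such families by pruning the domain along the public posterior and chaining over time.

The next result, proved in Appendix D, dispenses with both the broadcast and the speaking order.

**Theorem 2.** *Suppose that a group of $N$ agents satisfying (1) runs the network version of STS. Suppose that it induces a connected subgraph of diameter $\Delta$, and that $x_1^*=\dots=x_N^*$ almost surely. Then*

$$\frac1N\sum_{n=1}^NR_{n,T}\;\lesssim\;S\log T\,\Big(\sqrt{\frac{\Gamma HT}{N}}+\Delta L^{3/2}\sqrt\Gamma\,(KHT)^{1/4}+\Gamma L\Big).$$

Even on a path, where each agent hears at most two others, the $\sqrt T$ term enjoys the full factor $\sqrt N$. The network affects only a term of order $T^{1/4}$.

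## 5 Examples and Discussion

**A Common Maximizer.** If the members share a maximizer, then $H\le1+\log K$, even when their functions differ greatly. The regret per agent is $\tilde{\mathcal O}(\sqrt{MT/N}+M)$ with $M$ features, and $\tilde{\mathcal O}(\sqrt{T/N}+1)$ for the SE kernel in fixed dimension. Up to logarithms, the first term of Theorem 1 dominates once $T\ge N\Gamma$.

**Unidentified Outliers.** Suppose there is a random point $x^\circ$ with $\mathbb P(x_n^*\ne x^\circ)\le\varepsilon\le1/2$ for each $n$. Nobody needs to know who the outliers are. By Fano's inequality, $H\le1+\log K+N\varepsilon\log(eK/\varepsilon)$, so the regret per agent is

$$\tilde{\mathcal O}\big(\sqrt{\Gamma T(1/N+\varepsilon)}+\Gamma\big).$$

**Optimality.** Take the identity kernel and unit Gaussian noise. Split the group into $c$ independent clusters, each of $N/c$ identical agents, with $NT/c\ge K$. Give each cluster the function that equals $\frac12\sqrt{Kc/(NT)}$ at a uniformly random point and zero elsewhere.

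Even with all data shared, a cluster faces a $K$-armed bandit with $NT/c$ pulls. The standard argument of [3] then gives regret $\Omega(\sqrt{KcT/N})$ per agent. Here $\Gamma=\tilde{\mathcal O}(K)$ and $H=1+c\log K$. So the leading term of Theorem 1 is optimal up to logarithms on this family, from identical agents ($c=1$) to independent ones ($c=N$).

**Information Disclosed.** The speed-up does not come from an indirect transfer of the data sets. When maximizers are broadcast, Lemma 3(c) and inequality (7) below give

$$\frac1N\sum_{n,t}\mathbb I(a_{n,t};\mathcal F_{n,t}\mid\mathcal P_{n,t})\le2\sqrt{KHT/N},$$

where $\mathbb I$ is mutual information. For a common maximizer and fixed $K$ and $T$, the information that an average agent discloses in this sense tends to zero as $N$ grows.

## 6 Related Works

FTS [6] has been extended with differential privacy and distributed exploration [7]. GUIDE-FBO [21] exchanges distributions over maximizers and retains the regret rate of GP-UCB.

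Gains from collaboration are known when agents transmit rewards, statistics of rewards, or whole posteriors [11, 14, 16, 20]. They are also known for protocols that divide unstructured arms among the agents and gossip recommendations [5], and for protocols that deliberately encode estimates in actions [15]. The rate $\sqrt{T/N}$ is therefore not new in itself. What is new, to our knowledge, is that plain Thompson samples achieve it for general kernels and heterogeneous priors.

The closest conceptual predecessor is due to Deshpande, Mossel and Sohn [10]. They prove that Bayesian agents who repeatedly announce posterior samples eventually agree on the posterior given all of their initial signals. That result is asymptotic, and its agents do not choose experiments. Harel et al. [13] and Brandl [4] bound the exponential rate at which mistakes vanish when only actions are observed, uniformly in $N$. Their bounds concern a fixed problem as $T\to\infty$ and are consistent with ours, whose additive term does not decrease with $N$.

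Several of our tools come from elsewhere. The entropy budget is from [17], and bounding disagreement by a potential goes back to Aaronson [1]. The importance-weighted least-squares estimator is standard in adversarial linear bandits [8]. Lemma 4 is a martingale version of outlier removal [12]. Lemma 6(b) follows the selection-bias argument of Russo and Zou [18], and Lemma 7 uses an exponential inequality of the type proved in [9].

## 7 Conclusion and Future Works

One Thompson sample per iteration, or just its maximizer, gives a group of Bayesian optimizers the regret rate of pooling their data.

Three limitations remain. Our guarantees are Bayesian and require a correct common prior, whereas the guarantee of [6] is frequentist. We give an efficient implementation only in the setting of Proposition 2. Finally, we do not know whether the factor $K^{1/4}$ in Theorem 2 can be replaced by a power of $\Gamma$.

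## Broader Impact

STS could reduce the number of costly experiments for institutions that cannot share records. The disclosure bound in Section 5 is an average-case statement and does not imply differential privacy.

## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $d$ be the difference of the two feature vectors, so that $\|d\|^2=2(1-\rho)$. Give all agents the parameter $\vartheta=\pm d/(\|d\|\sqrt T)$, with a common uniform sign. The gap between the two points is $\|d\|/\sqrt T$.

For the agent running FTS, let $\hat\vartheta_t$ be the mean of its Gaussian posterior, and let $V_t=I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top\preceq TI$. By [2, Theorem 2], which allows any adaptive choice of queries, with probability at least $1-\delta$,

$$\|\hat\vartheta_t-\vartheta\|_{V_t}\le1+\sqrt{\log\det V_t+2\log(1/\delta)}\le\beta_t.$$

The difference between the two values of the agent's own sample is Gaussian. Its mean is $d^\top\hat\vartheta_t$ and its standard deviation is $v=\beta_t\|d\|_{V_t^{-1}}\ge\|d\|/\sqrt T$. On the event above, $|d^\top\hat\vartheta_t|\le2v$. The sample then favors the wrong point with probability at least $\mathbb P(\mathcal N(0,1)>2)>0.02$. Multiply by $p_{\min}$ and by the gap, and sum over $t$. ∎

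**Proof of Proposition 2.** We show by induction over turns that the law of $\omega_{n,t}$ given $\mathcal F_{n,t}$ is Gaussian, with a nonsingular covariance and a mean that is affine in the sender's earlier outputs. We also show that this covariance and the affine coefficients are $\mathcal P_{n,t}$-measurable.

Fix the earlier messages. They determine all earlier queries. The conditional law of $\theta$ and all earlier outputs is proportional to the prior, times the Gaussian densities of those outputs, times the densities of those messages. By induction, each factor is the exponential of a concave quadratic with public coefficients. The law is therefore Gaussian, with publicly computable parameters and dimension at most $M+T$ per agent.

Conditioning it on the outputs of $\mathcal A_n$ gives the required form by standard matrix operations. All factors are positive, so the conditional law of $\theta_n$ is equivalent to its prior and is nonsingular. ∎

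## Appendix B: Preliminaries for Both Theorems

Write $\langle g,w\rangle=\sum_xg(x)w(x)$, set $\lambda=1/m$, and let $p_{n,t}=\mathbb P(x_n^*=\cdot\mid\mathcal F_{n,t})$. Order the turns by iteration and then by agent, also in the network version. Let $\mathcal G_{n,t}\supseteq\mathcal F_{n,t}$ be generated by $\theta$ and by all samples and noise variables of earlier turns. Given $\mathcal G_{n,t}$, both $a_{n,t}$ and $x_{n,t}$ have law $p_{n,t}$.

We drop the index $n$ when a single agent is concerned. For every bounded $\mathcal F_t$-measurable random function $g$,

$$\mathbb E\,g(x^*)=\mathbb E\langle g,p_t\rangle=\mathbb E\,g(x_t).\tag{2}$$

The second equality also holds for $\mathcal G_t$-measurable $g$.

The first lemma shows that $\Gamma$ bounds the effective dimension of every design.

**Lemma 1.** *If $w\ge0$ has total mass at most $1$ and $G=\sum_xw(x)\phi(x)\phi(x)^\top$, then*

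$$\operatorname{tr}\big(G(G+\lambda I)^{-1}\big)\le\log\det(I+G/\lambda)\le\Gamma.$$

*Proof.* The first inequality follows from $z/(1+z)\le\log(1+z)$. For the second, by monotonicity we may assume that $w$ has mass $1$. Draw $x_1,\dots,x_m$ independently from $w$, and set $U_i=I+\sum_{j\le i}\phi(x_j)\phi(x_j)^\top$. Since $\log(1+z)\ge z\log2$ on $[0,1]$ and matrix inversion is operator convex,

$$2\gamma_m\ge\sum_{i=1}^m\mathbb E\log\big(1+\|\phi(x_i)\|^2_{U_{i-1}^{-1}}\big)\ge\log2\sum_{i=0}^{m-1}\operatorname{tr}\big(G(I+iG)^{-1}\big).$$

The last sum is at least $\int_0^m\operatorname{tr}(G(I+zG)^{-1})\,dz=\log\det(I+mG)$, and $2/\log2<3$. ∎

Next we collect three elementary inequalities. For distributions on a finite set, write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and recall that $h^2\le\mathrm{KL}(P\|Q)$.

**Lemma 2.**

*(a) $\langle F,P-Q\rangle\le\|F\|_\infty h^2+2h\sqrt{\langle F^2,Q\rangle}$.*

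*(b) $\langle F,P-Q\rangle\le h\sqrt{2\langle F^2,P+Q\rangle}$.*

*(c) Let $1\le u\le T$. Let $Y\in[0,1]$ and $\Lambda\ge0$ be random variables with $\mathbb EY\le6\Gamma/u$ and $\mathbb Ee^\Lambda\le3KT$. Then $\mathbb E[Y\Lambda^j]\lesssim\Gamma L^j/u$ for $j=1,2$.*

*Proof.* For (a), write $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$. For (b), write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. In both cases apply Cauchy–Schwarz.

For (c), Markov's inequality gives $\mathbb P(\Lambda>L+z)\le e^{-z}/T$. Hence $\mathbb E(\Lambda-L)_+^j\le2/T\le2\Gamma/u$. Now use $\Lambda\le L+(\Lambda-L)_+$. ∎

The following lemma says that an uninformative Thompson sample forces the private belief to be close to the public one.

**Lemma 3.** *Let $\mathcal P\subseteq\mathcal F$, and let $x^*$ and $a$ be independent given $\mathcal F$, each with conditional law $p$. Set $q=\mathbb E[p\mid\mathcal P]$ and $\iota=\mathbb I(x^*;a\mid\mathcal P)$. Let $c,v,r,\mu>0$ be constants.*

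*(a) Let $\Psi$ be a $\mathcal P$-measurable map from $\mathcal X$ to a Euclidean space, with $\|\Psi(x)\|^2\le c$ and $\sum_{x,x'}q(x)q(x')(\Psi(x)^\top\Psi(x'))^2\le v$. Then*

$$\mathbb E\Big\|\sum_x(p-q)(x)\Psi(x)\Big\|^2\le c\iota+2\sqrt{v\iota}.$$

*(b) Let $\Phi$ be a $\mathcal P$-measurable map from $\mathcal X$ to a Euclidean space. Suppose that $G=\sum_xq(x)\Phi(x)\Phi(x)^\top$ satisfies $\operatorname{tr}(G(G+\mu I)^{-1})\le r$. For an arbitrary square-integrable random vector $z$, the function $g(x)=\Phi(x)^\top z$ satisfies*

$$\mathbb E\langle g,p-q\rangle\le4(r\iota)^{1/4}\sqrt{\mathbb E\big[\langle g^2,p+q\rangle+\mu\|z\|^2\big]}.$$

*(c) $\mathbb E\,\mathrm{KL}(p\|q)\le2\sqrt{K\iota}$.*

*Proof.* Given $\mathcal P$, the pair $(x^*,a)$ has law $P=\mathbb E[p\otimes p\mid\mathcal P]$, and the product of its marginals is $Q=q\otimes q$. Hence $\mathbb E\,h^2(P,Q)\le\iota$.

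(a) Given $\mathcal P$, the squared norm has expectation $\langle F,P-Q\rangle$, where $F(x,x')=\Psi(x)^\top\Psi(x')$. Apply Lemma 2(a) and Jensen's inequality.

(c) If $q(x)>0$, Jensen's inequality under the weight $p(x)/q(x)$ gives

$$\mathbb E\Big[p(x)\log\frac{p(x)}{q(x)}\,\Big|\,\mathcal P\Big]\le q(x)\log\frac{P(x,x)}{q(x)^2}\le2\big(\sqrt{P(x,x)}-\sqrt{Q(x,x)}\big).$$

The sum over $x$ is at most $2\sqrt K\,h(P,Q)$. Take expectations.

(b) If $\iota=0$, then $p=q$ by (c). Otherwise set

$$c=\sqrt{r/\iota},\qquad \Psi=(G+\mu I)^{-1/2}\Phi,\qquad O=\{x:\|\Psi(x)\|^2>c\}.$$

Let $E$ denote the expectation under the square root in the claim. By Markov's inequality, $\mathbb E\,p(O)=\mathbb E\,q(O)\le r/c=\sqrt{r\iota}$. By Cauchy–Schwarz, the points of $O$ therefore contribute at most $(2E\sqrt{r\iota})^{1/2}$.

The remaining points contribute at most

$$\mathbb E\Big[\|z\|_{G+\mu I}\,\Big\|\sum_{x\notin O}(p-q)(x)\Psi(x)\Big\|\Big],$$

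and $\mathbb E\|z\|^2_{G+\mu I}\le E$. The matrix $\sum_{x\notin O}q(x)\Psi(x)\Psi(x)^\top$ has norm at most $1$ and trace at most $r$, so its squared Frobenius norm is at most $r$. Thus (a) applies to $\Psi\mathbf 1_{O^c}$ with $v=r$, and this contribution is at most $(3E\sqrt{r\iota})^{1/2}$. ∎

To control the variance of our estimators, we prune the points of high leverage. The next lemma shows that the true maximizer is unlikely ever to be pruned.

**Lemma 4.** *Let $(\mathcal R_s)$ be a filtration, and let $w_s=\mathbb P(x^*=\cdot\mid\mathcal R_s)$. For each $u>0$ there are $\mathcal R_s$-measurable sets $A_s^u$, decreasing in $s$, such that $\mathbb P(x^*\notin A_T^u)\le\Gamma/u$ and*

$$\|\phi(x)\|^2_{W_s^{-1}}\le u\ \text{ for all }x\in A_s^u,\qquad\text{where } W_s\triangleq\lambda I+\sum_{x\in A_s^u}w_s(x)\phi(x)\phi(x)^\top .$$

*Proof.* Set $A_0^u=\mathcal X$. To obtain $A_s^u$, start from $A_{s-1}^u$ and delete violating points one at a time, recomputing the matrix after each deletion. Consider the potential

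$$\mathcal V(A,w)=\log\det\Big(I+\lambda^{-1}\sum_{x\in A}w(x)\phi(x)\phi(x)^\top\Big),$$

which lies in $[0,\Gamma]$ by Lemma 1. If the current matrix is $W$, deleting $x$ changes the potential by

$$\log\big(1-w_s(x)\|\phi(x)\|^2_{W^{-1}}\big)\le-u\,w_s(x).$$

Since $\mathcal V$ is concave in $w$ and $(w_s)$ is a martingale, $\mathbb E\mathcal V(A_s^u,w_{s+1})\le\mathbb E\mathcal V(A_s^u,w_s)$. Telescoping gives

$$\Gamma\ge u\sum_{s\le T}\mathbb E\,w_s(A_{s-1}^u\setminus A_s^u)=u\,\mathbb P(x^*\notin A_T^u).\qquad∎$$

**Levels.** For each agent we apply Lemma 4 with a filtration $\mathcal R_s\subseteq\mathcal F_s$, which will be chosen separately for each theorem. Define the *level* $u_s(x)$ as the least $u\in\{1,2,4,\dots\}$ with $x\in A_s^u$. It is finite, because nothing is deleted when $u\geq1/\lambda$. It is also nondecreasing in $s$. Lemma 4 and $\Gamma\geq1$ imply

$$\mathbb P(u_T(x^*)\ge U)\le2\Gamma/U\qquad\text{for all }U>0.\tag{3}$$

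Fix $2\le t\le T$, and define

$$\tau=t-1,\qquad\alpha=\sqrt{\frac{\Gamma H}{N\tau}},\qquad\mathcal U=\big\{u\in\{1,2,4,\dots\}:u\le\min(\tau,\Gamma/\alpha)\big\}.$$

Note that $|\mathcal U|\lesssim\log T$. The objects below depend on a level $u\in\mathcal U$, which we suppress. Let $\chi_s(x)=\mathbf 1\{u_s(x)=u\}$ and $\chi=\max_{s\le\tau}\chi_s$. By (3),

$$\mathbb E\,\chi(x^*)\le2\Gamma/u.\tag{4}$$

**Estimators.** For $s\le\tau$, define

$$\psi_s(x)=W_s^{-1/2}\phi(x)\mathbf 1\{x\in A_s^u\},\qquad C_s=W_s^{-1/2}\Big(\lambda I+\sum_{x\in A_s^u}p_s(x)\phi(x)\phi(x)^\top\Big)W_s^{-1/2}.$$

Then $\|\psi_s(x)\|^2\le u$ and $\sum_xp_s(x)\psi_s(x)\psi_s(x)^\top\preceq C_s$.

Let $\Pi_s$ project onto the eigenvectors of $C_s$ with eigenvalue below $1/2$. These are the directions that $p_s$ explores much less than $w_s$ would. Let $\bar y_s$ be $y_s$ clipped to $[-S,S]$, and set

$$e_s=\psi_s(x_s)\bar y_s-\mathbb E[\psi_s(x_s)\bar y_s\mid\mathcal G_s],$$

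$$\xi_s(x)=\chi_s(x)\psi_s(x)^\top(I-\Pi_s)C_s^{-1}e_s,\qquad\zeta_s(x)=\chi_s(x)\psi_s(x)^\top\Pi_sC_s^{-1}e_s.$$

Write $\xi=\sum_{s\le\tau}\xi_s$ and $\zeta=\sum_{s\le\tau}\zeta_s$. These quantities are used only in the analysis. The next lemma bounds the regret by their value at the agent's next query.

**Lemma 5.**

$$r_t\le\frac1\tau\sum_{u\in\mathcal U}\mathbb E[\xi(x_t)+\zeta(x_t)]+\mathcal O\Big(S\alpha\log T+\frac{S\Gamma}\tau\Big).$$

*Proof.* Decompose $f=\frac1\tau\sum_u\sum_{s\le\tau}\chi_sf$, where $u$ ranges over all levels. The levels outside $\mathcal U$ contribute a function bounded in absolute value by

$$\|f\|_\infty\mathbf 1\{u_\tau(x)>\min(\tau,\Gamma/\alpha)\}.$$

By (1), (2) and (3), its expectation at $x^*$ or at $x_t$ is at most $2S(\alpha+\Gamma/\tau)+S/\sqrt{NT}$.

For $u\in\mathcal U$, consider the $\mathcal F_t$-measurable function

$$\hat f_s(x)=\chi_s(x)\psi_s(x)^\top C_s^{-1}\psi_s(x_s)\bar y_s.$$

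We have $\hat f_s=\chi_sf+\nu_s+\xi_s+\zeta_s$, where the bias is

$$\nu_s(x)=\chi_s(x)\psi_s(x)^\top C_s^{-1}\Big(-\lambda W_s^{-1/2}\theta_n+\mathbb E[\psi_s(x_s)(\bar y_s-y_s)\mid\mathcal G_s]\Big).$$

By Cauchy–Schwarz,

$$|\nu_s(x)|\le\|\psi_s(x)\|_{C_s^{-1}}\Big(\sqrt\lambda\,\|\theta_n\|+\mathbb E[(\bar y_s-y_s)^2\mid\mathcal G_s]^{1/2}\Big).$$

The first factor is $\mathcal F_s$-measurable. By (2) and Lemma 1, its mean square at $x^*$ or at $x_t$ is at most $\Gamma$. So (1) shows that $\mathbb E|\nu_s|\le2S\sqrt{\Gamma/(NT)}\le2S\alpha$ at both points.

Next, (2) gives $\mathbb E\hat f_s(x^*)=\mathbb E\hat f_s(x_t)$. Also $\mathbb E\xi_s(x^*)=\mathbb E\zeta_s(x^*)=0$, because $x^*$ is $\mathcal G_s$-measurable. Therefore

$$\mathbb E[(\chi_sf)(x^*)-(\chi_sf)(x_t)]\le\mathbb E[\xi_s(x_t)+\zeta_s(x_t)]+4S\alpha.$$

Average over $s$ and sum over $u\in\mathcal U$. ∎

The last lemma of this section bounds the errors, first for one agent and then across agents. Part (b) is the source of the factor $\sqrt N$.

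**Lemma 6.** *Fix $u\in\mathcal U$.*

*(a) Fix a deterministic family of at most $T$ subsets of $\{1,\dots,\tau\}$, each of size $b$. Let $g(x)=\sum_{s\in J(x)}\xi_s(x)$, where the arbitrary random set $J(x)$ is either empty or in the family. If a random distribution $\varrho$ satisfies $\mathbb E\langle\chi,\varrho\rangle\le6\Gamma/u$, then*

$$\mathbb E\langle|g|,\varrho\rangle\lesssim S\Gamma L\sqrt{\max(u,b)/u},\qquad\mathbb E\langle g^2,\varrho\rangle\lesssim S^2\Gamma L^2\max(u,b).$$

*(b) Write $\xi^{(n)}$ and $\chi^{(n)}$ for the functions of agent $\mathcal A_n$. Let $(\tilde x_1,\dots,\tilde x_N)$ have the same law as $(x_1^*,\dots,x_N^*)$, with arbitrary dependence on all other variables. Let $\mathcal N\subseteq\{1,\dots,N\}$ be deterministic, with $\mathbb E\chi^{(n)}(\tilde x_n)\le6\Gamma/u$ for $n\in\mathcal N$. Then*

$$\frac1{N\tau}\sum_{n\in\mathcal N}\mathbb E\,\xi^{(n)}(\tilde x_n)\le8S\alpha.$$

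*Proof.* We have $\|(I-\Pi_s)C_s^{-1}\|\le2$. Hence $\xi_s(x)$ is the conditionally centered version of a variable that is bounded by $2uS$ and has conditional second moment at most $2uS^2\chi_s(x)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E[e^{\eta\xi_s(x)}\mid\mathcal G_s]\le\exp\big(2\eta^2uS^2\chi_s(x)\big)\qquad\text{for }|\eta|\le\frac1{2uS}.\tag{5}$$

(a) Take $\eta=1/(4S\sqrt{u\max(u,b)})$. Let $\Lambda$ be the maximum of $\eta|\sum_{s\in J}\xi_s(x)|$ over all $x$ and all $J$ in the family. By (5), $\mathbb Ee^\Lambda\le2KTe^{1/8}\le3KT$. Since $|g|\le\chi\Lambda/\eta$, the claim follows from Lemma 2(c) with $Y=\langle\chi,\varrho\rangle$.

(b) Take $\eta=\alpha/(2S\Gamma)$, which is allowed in (5) because $u\le\Gamma/\alpha$. For fixed $\mathbf x\in\mathcal X^N$, define

$$Z(\mathbf x)=\exp\sum_{n\in\mathcal N}\Big(\eta\,\xi^{(n)}(x_n)-2\eta^2uS^2\sum_{s\le\tau}\chi^{(n)}_s(x_n)\Big).$$

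Applying (5) turn by turn gives $\mathbb EZ(\mathbf x)\le1$. Let $\pi$ be the law of $\tilde{\mathbf x}$. By Jensen's inequality,

$$\mathbb E\log Z(\tilde{\mathbf x})\le H+\mathbb E\log\big(\pi(\tilde{\mathbf x})Z(\tilde{\mathbf x})\big)\le H+\log\mathbb E\sum_{\mathbf x}\pi(\mathbf x)Z(\mathbf x)\le H.$$

Hence $\sum_{n\in\mathcal N}\mathbb E\xi^{(n)}(\tilde x_n)\le H/\eta+12\eta S^2\Gamma N\tau=8S\alpha N\tau$. ∎

## Appendix C: Proof of Theorem 1

Choose $\mathcal R_s=\mathcal P_{n,s}$ for agent $\mathcal A_n$. Define the public beliefs at its turn and at the group's first turn of the iteration:

$$q_{n,t}=\mathbb P(x_n^*=\cdot\mid\mathcal P_{n,t}),\qquad\bar q_{n,t}=\mathbb P(x_n^*=\cdot\mid\mathcal P_{1,t}).$$

Thus $w_s=q_s$. The function $\chi$ is $\mathcal P_{1,t}$-measurable, so (4) gives

$$\mathbb E\langle\chi,\varrho\rangle\le2\Gamma/u\qquad\text{for }\varrho\in\{p_t,q_t,\bar q_t\}.\tag{6}$$

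Let $\iota_{n,t}=\mathbb I(x_n^*;a_{n,t}\mid\mathcal P_{n,t})$ and $\iota'_{n,t}=\mathbb E\,\mathrm{KL}(q_{n,t}\|\bar q_{n,t})$. The first is at most the decrease in the public conditional entropy of $(x_1^*,\dots,x_N^*)$ during that turn. The second equals $\mathbb H(x_n^*\mid\mathcal P_{1,t})-\mathbb H(x_n^*\mid\mathcal P_{n,t})$. Telescoping gives

$$\sum_{n\le N}\sum_{t\le T}\iota_{n,t}\le H,\qquad\sum_{t\le T}\iota'_{n,t}\le\log K\ \text{ for each }n.\tag{7}$$

We first bound $\zeta$. It is small because the private design is rarely much weaker than the public one.

**Lemma 7.** *For each $u\in\mathcal U$,*

$$\frac1{N\tau}\sum_n\mathbb E\,\zeta^{(n)}(x_{n,t})\lesssim S\Big(\alpha+\frac{\Gamma L}\tau\Big).$$

*Proof.* Fix an agent. We have

$$C_s-I=\sum_x(p_s-q_s)(x)\psi_s(x)\psi_s(x)^\top,\qquad \operatorname{rank}\Pi_s\le4\|C_s-I\|_F^2.$$

The matrix $\sum_xq_s(x)\psi_s(x)\psi_s(x)^\top$ has norm at most $1$ and trace at most $\Gamma$. So Lemma 3(a) applies to the vectorization of $\psi_s\psi_s^\top$, with $c=u^2$ and $v=u^2\Gamma$. It yields

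$$\mathbb E\operatorname{rank}\Pi_s\le4u^2\iota_s+8u\sqrt{\Gamma\iota_s}.\tag{8}$$

Let $\ell_s(x,x')=\psi_s(x)^\top\Pi_sC_s^{-1}\psi_s(x')$ and $v_s(x)=\sum_{x'}p_s(x')\ell_s(x,x')^2$. Using $\sum_xp_s(x)\psi_s(x)\psi_s(x)^\top\preceq C_s$ twice gives $\langle v_s,p_s\rangle\le\operatorname{rank}\Pi_s$. Moreover,

$$\sum_{s\le\tau}\big(\zeta_s(x)^2+\mathbb E[\zeta_s(x)^2\mid\mathcal G_s]\big)\le V(x)\triangleq S^2\sum_{s\le\tau}\big(2\ell_s(x,x_s)^2+3v_s(x)\big).$$

The function $V$ is $\mathcal F_t$-measurable. Given $\mathcal F_s$, the points $x^*$ and $x_s$ are independent with law $p_s$. Hence, by (2),

$$\mathbb EV(x_t)=\mathbb EV(x^*)\le5S^2\sum_{s\le\tau}\mathbb E\operatorname{rank}\Pi_s.\tag{9}$$

For all real $z$,

$$e^{z-z^2/2}\le(1-z+z^2/2)^{-1}\le1+z+z^2/2.$$

Applying this to $z=\eta\zeta_s(x)$ shows that $\mathbb E\exp(\eta\zeta(x)-\eta^2V(x)/2)\le1$ for every $\eta>0$. Set

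$$\Lambda=\log\Big(1+\sum_x\exp\big(\eta\zeta(x)-\eta^2V(x)/2\big)\Big),$$

so that $\mathbb Ee^\Lambda\le K+1$. Since $\zeta$ vanishes where $\chi$ does, $\zeta\le\eta V/2+\chi\Lambda/\eta$. Evaluate this at $x_t$, apply (6) and Lemma 2(c), and optimize over $\eta$. Together with (8) and (9), this gives

$$\mathbb E\zeta(x_t)\lesssim\sqrt{\frac{\Gamma L}u\,\mathbb EV(x_t)}\lesssim S\sqrt{\Gamma L\sum_{s\le\tau}\big(u\iota_s+\sqrt{\Gamma\iota_s}\big)}.$$

By (7) and Cauchy–Schwarz, the average over agents of the last sum is at most $uH/N+\sqrt{\Gamma H\tau/N}\le2\tau\alpha$. By Jensen's inequality, the quantity in the lemma is therefore $\lesssim S\sqrt{\Gamma L\alpha/\tau}\le S(\alpha+\Gamma L/\tau)$. ∎

Next, we replace the agent's query by a draw from the public belief.

**Lemma 8.** *For each agent and each $u\in\mathcal U$,*

$$\frac1\tau\,\mathbb E\langle\xi,p_t-\bar q_t\rangle\lesssim S\Big(\sqrt{\Gamma\iota_t}+\iota'_t+\frac{\Gamma L^2}\tau\Big).$$

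*Proof.* Levels are monotone, so $\{s\le\tau:\chi_s(x)=1\}$ is an interval for each $x$. Decompose it into maximal dyadic blocks $\{(i-1)b+1,\dots,ib\}$, where $b\le\tau$ is a power of two. There are at most two blocks of each length. Thus $\xi$ is a sum, with two terms for each $b$, of functions

$$g(x)=\sum_{s\in J(x)}\xi_s(x).$$

Here $J(x)$ is $\mathcal P_{n,t}$-measurable, and it is either empty or a dyadic block of length $b$ on which $\chi_s(x)=1$.

*Short blocks.* If $b\le u$, then (6) and Lemma 6(a) give $\mathbb E\langle g,p_t-\bar q_t\rangle\lesssim S\Gamma L$. There are $\mathcal O(L)$ such terms.

*Long blocks.* If $b>u$, then (6) and Lemma 6(a) give

$$\mathbb E\langle g^2,p_t+q_t+\bar q_t\rangle\lesssim S^2\Gamma L^2b.\tag{10}$$

When $\chi_s(x)=1$, we have $\xi_s(x)=\phi(x)^\top z_s$, where $z_s=W_s^{-1/2}(I-\Pi_s)C_s^{-1}e_s$. The vectors $z_s$ are martingale differences. Since $x_s$ has law $q_s$ given $\mathcal P_{n,s}$, Lemma 1 gives

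$$\lambda\,\mathbb E\|z_s\|^2\le4S^2\,\mathbb E\|\psi_s(x_s)\|^2\le4S^2\Gamma.$$

There are $\kappa=\lfloor\tau/b\rfloor$ dyadic blocks of length $b$. Let $\Phi(x)\in(\mathbb R^M)^\kappa$ have $\phi(x)$ in the slot of $J(x)$ and zeros elsewhere, with $\Phi(x)=0$ if $J(x)$ is empty. Let $z$ have $\sum_{s\in J}z_s$ in the slot of each block $J$. Then $g=\Phi^\top z$, and $\Phi$ is $\mathcal P_{n,t}$-measurable. With $\mu=\lambda/\kappa$, orthogonality of martingale differences gives $\mu\,\mathbb E\|z\|^2\le4S^2\Gamma b$.

The matrix $G=\sum_xq_t(x)\Phi(x)\Phi(x)^\top$ is block diagonal, with blocks $G_1,\dots,G_\kappa$. By concavity of $\log\det$ and Lemma 1,

$$\operatorname{tr}\big(G(G+\mu I)^{-1}\big)\le\sum_i\log\det\Big(I+\frac{\kappa G_i}\lambda\Big)\le\kappa\log\det\Big(I+\frac1\lambda\sum_iG_i\Big)\le\kappa\Gamma.$$

Apply Lemma 3(b) to $p_t-q_t$ and Lemma 2(b) to $q_t-\bar q_t$. Using (10), we obtain

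$$\mathbb E\langle g,p_t-\bar q_t\rangle\lesssim SL\sqrt{\Gamma b}\,\Big((\tau\Gamma\iota_t/b)^{1/4}+\sqrt{\iota'_t}\Big).$$

Both terms grow as positive powers of $b$. Their sum over dyadic $b\le\tau$ is therefore

$$\lesssim SL\sqrt{\Gamma\tau}\,\big((\Gamma\iota_t)^{1/4}+\sqrt{\iota'_t}\big)\le S\big(\Gamma L^2+\tau\sqrt{\Gamma\iota_t}+\tau\iota'_t\big).$$

Add the short blocks and divide by $\tau$. ∎

We can now prove Theorem 1. Draw $\tilde{\mathbf x}$ from the law of $(x_1^*,\dots,x_N^*)$ given $\mathcal P_{1,t}$, conditionally independently of everything else. Since $\xi^{(n)}$ is $\mathcal G_{n,t}$-measurable,

$$\mathbb E\,\xi^{(n)}(x_{n,t})=\mathbb E\langle\xi^{(n)},p_{n,t}-\bar q_{n,t}\rangle+\mathbb E\,\xi^{(n)}(\tilde x_n).$$

By (6), Lemma 6(b) applies to $\tilde{\mathbf x}$ with $\mathcal N=\{1,\dots,N\}$. Combining it with Lemmas 5, 7 and 8 gives

$$\frac1N\sum_nr_{n,t}\lesssim S\log T\,\Big(\sqrt{\frac{\Gamma H}{N(t-1)}}+\frac{\Gamma L^2}{t-1}+\frac1N\sum_n\big(\sqrt{\Gamma\iota_{n,t}}+\iota'_{n,t}\big)\Big).$$

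Sum over $2\le t\le T$. The first two terms sum to $\mathcal O(\sqrt{\Gamma HT/N}+\Gamma L^3)$. By (7) and Cauchy–Schwarz, the last sums to at most $\sqrt{\Gamma HT/N}+\log K$. Finally, $r_{n,1}\le4S$ by (1). ∎

## Appendix D: Proof of Theorem 2

Write $x^*$ for the common maximizer. For an edge $\{n,n'\}$ inside the group, let $\mathcal P_t$ be generated by the messages of its two endpoints before iteration $t$. It is contained in both $\mathcal F_{n,t}$ and $\mathcal F_{n',t}$. The quantities $\iota_t=\mathbb I(x^*;a_{n,t},a_{n',t}\mid\mathcal P_t)$ sum to at most $H$.

Apply Lemma 3(c) to each endpoint and use the triangle inequality for $h$. This gives $\mathbb E\,h^2(p_{n,t},p_{n',t})\le8\sqrt{K\iota_t}$. Now set $\delta_{n,t}=\mathbb E\,h^2(p_{n,t},p_{1,t})$, and join $n$ to $1$ by a path of at most $\Delta$ edges. By Cauchy–Schwarz,

$$\sum_{t\le T}\delta_{n,t}\le8\Delta^2\sqrt{KHT}.\tag{11}$$

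In Appendix B, choose $\mathcal R_s=\mathcal F_{n,s}$. Then $C_s=I$, so $\Pi_s=0$ and $\zeta=0$. By (2) and (4), $\mathbb E\langle\chi^{(n)},p_{n,t}\rangle\le2\Gamma/u$.

Fix $t\geq 2$ and $u\in\mathcal U$, and let $\mathcal N=\{n:\delta_{n,t}\le\Gamma/u\}$. This set is deterministic. We apply Lemma 6(a) with the single set $\{1,\dots,\tau\}$, recalling that $u\le\tau$.

If $n\notin\mathcal N$, the first bound in Lemma 6(a) gives

$$\mathbb E\,\xi^{(n)}(x_{n,t})\lesssim S\Gamma L\sqrt{\tau/u}\le SL\sqrt{\Gamma\tau\delta_{n,t}}.$$

If $n\in\mathcal N$, the pointwise inequality $p_{1,t}\le2p_{n,t}+2(\sqrt{p_{1,t}}-\sqrt{p_{n,t}})^2$ shows that $\mathbb E\langle\chi^{(n)},p_{1,t}\rangle\le6\Gamma/u$. The second bound in Lemma 6(a), together with Lemma 2(b), then gives

$$\mathbb E\langle\xi^{(n)},p_{n,t}-p_{1,t}\rangle\lesssim SL\sqrt{\Gamma\tau\delta_{n,t}}.$$

The vector $\tilde{\mathbf x}=(x_{1,t},\dots,x_{1,t})$ has the law of $(x^*,\dots,x^*)$. The functions $\xi^{(n)}$ and $\chi^{(n)}$ are $\mathcal G_{1,t}$-measurable, so their expectations at $x_{1,t}$ equal their expectations against $p_{1,t}$. Thus Lemma 6(b) applies to $\mathcal N$. With Lemma 5, we obtain

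$$\frac1N\sum_nr_{n,t}\lesssim S\log T\,\Big(\sqrt{\frac{\Gamma H}{N(t-1)}}+\frac\Gamma{t-1}+\frac LN\sum_n\sqrt{\frac{\Gamma\delta_{n,t}}{t-1}}\Big).$$

By (11) and Cauchy–Schwarz,

$$\sum_{t=2}^T\sqrt{\frac{\delta_{n,t}}{t-1}}\lesssim\Delta\sqrt L\,(KHT)^{1/4}.$$

Summing the regret bound over $t$ and adding $r_{n,1}\le4S$ completes the proof. ∎
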